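# Quadratic growth in endpoint-constrained optimal control: regularity of the control, and a characterization by convex and spike variations under a Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Mayer problem with $C^2$ data on a Riemannian manifold, with endpoint equalities and inequalities and a compact control set. The reference control is only measurable. Neither normality nor uniqueness of the maximizer of the Hamiltonian is assumed. Suppose that, along the reference trajectory, the deviation of the velocity controls that of the control. We prove that quadratic growth (of the cost together with the constraint violation) in the uniform distance of states is equivalent to quadratic growth in the $L^1$ distance of controls, and that it forces the control to have bounded variation. Suppose in addition that a strengthened Legendre condition holds and that the control set is parabolically regular. Then growth holds if and only if the control is piecewise Lipschitz and an explicit second variation is coercive on the critical superpositions of one convex variation and finitely many spikes. The corresponding weak inequality is necessary at every local minimizer. For control-affine systems with independent control fields, whose control set is a product of a polytope and balls, we characterize growth without assuming a Legendre condition. An example shows that in general no second order test can do so.

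**Keywords.** Optimal control, quadratic growth, second order conditions, spike variation, convex variation, bounded variation

**MSC (2020).** 49K15, 49N60, 49J52, 58E25

## 1 Introduction

This paper asks what a nondegenerate minimizer of an optimal control problem looks like, and which variations are needed to recognize one.

Let $M$ be an $n$-dimensional Riemannian manifold with distance $\rho$, Levi-Civita connection $\nabla$ and curvature tensor $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$. Let $T>0$ and $U\subset\mathbb R^m$. We are given maps $f:[0,T]\times M\times\mathbb R^m\to TM$ with $f(t,y,u)\in T_yM$, $\phi_0,\dots,\phi_j:M\times M\to\mathbb R$ and $\psi:M\times M\to\mathbb R^{j'}$. The problem is the following.

**(OCP)** Minimize $\phi_0(y(0),y(T))$ subject to
$$\dot y(t)=f(t,y(t),u(t)),\quad u(t)\in U\quad\text{a.e. in }[0,T],\qquad u\text{ measurable},\tag{1.1}$$
$$\phi_i(y(0),y(T))\le0\quad(i=1,\dots,j),\qquad\psi(y(0),y(T))=0.\tag{1.2}$$

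Deng and Zhang [10] derived a second order necessary condition for (OCP) from spike variations. Deng [9], extending [12], derived another from convex variations; it contains a term coming from the second-order adjacent set of $U$. As [9] observes, following Warga [23], neither condition implies the other. This leaves open whether the two kinds of variation together give all the second order information.

Further necessary conditions are given in [11, 14, 24]. Necessary and sufficient conditions with no gap between them are known for extremals of a prescribed structure. The closest work is Osmolovskii's theory of broken extremals [17, 18]. It allows mixed constraints, which we do not treat. It assumes that the control is piecewise continuous and that the active constraints have independent gradients, and its sufficient conditions include a strict maximum principle. Related results cover bang-bang controls with simple or double switches [2, 19], Hamiltonians with uniform quadratic growth [5], and piecewise regular extremals [1]. Sufficient conditions based on spike variations appear in [16], and an abstract no-gap theory in [8].

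Optimality alone does not justify such structural assumptions: for smooth systems an optimal control can be an arbitrary measurable function [21]. We show that quadratic growth does justify the regularity assumptions, and that strictness of the maximum principle can be dropped. Throughout, the data are $C^2$ and $U$ is compact.

1. If the velocity determines the control in the sense of (C2) below, quadratic growth in the uniform distance of states improves itself to quadratic growth in the $L^1$ distance of controls. The latter forces bounded variation (Theorem 2.1).
2. If moreover a strengthened Legendre condition holds and $U$ is parabolically regular, growth is equivalent to piecewise Lipschitz continuity together with coercivity of one explicit second variation (Theorem 2.3). The matching necessary condition needs none of these extra assumptions (Theorem 2.2).
3. For control-affine systems with independent control fields on a product of a polytope and balls, no Legendre condition has to be assumed (Corollary 2.1).

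Under the assumptions of item 2, convex and spike variations are therefore complete, provided that they are superposed. Used separately they are not (Example 2.1). The Hamiltonian may have several maximizers, even a continuum, on any set of times, and switches may be multiple or tangential.

Several tools are borrowed. The violation function comes from [15], and the separation and fixed point scheme from [9, 12]. Ordering spikes by accumulated width is a form of graph completion [7]. The truncation in Section 4.2 is related to polyhedricity arguments [22], and deriving a Lipschitz estimate from a Legendre condition is classical (cf. [13]).

Section 2 states the results, Section 3 computes the variations of trajectories, and Section 4 contains the proofs.

## 2 Statement of the main results

### 2.1 Notations and assumptions

A *pair* $(u,y)$ is a solution of (1.1). It is *admissible* if (1.2) holds. Fix an admissible pair $(\bar u,\bar y)$. We discard the inactive inequalities and subtract a constant from $\phi_0$. Then $\Phi=(\phi_0,\dots,\phi_j,\psi):M\times M\to\mathbb R^N$, where $N=1+j+j'$, vanishes at $(\bar y(0),\bar y(T))$. Its differential and Hessian quadratic form at that point are denoted by $\nabla\Phi=(\nabla_1\Phi,\nabla_2\Phi)$ and $\nabla^2\Phi$. We write $[t]=(t,\bar y(t),\bar u(t))$ and $f^u=f(\cdot,\cdot,u)$.

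Put $\mathcal C=(-\infty,0]^{1+j}\times\{0\}$. The *violation* of a pair is
$$V=\operatorname{dist}\big(\Phi(y(0),y(T)),\mathcal C\big).$$
For an admissible pair, $V$ is the positive part of the cost increment. For $\delta>0$, let $E_\delta=\{t:|u(t)-\bar u(t)|>\delta\}$ and
$$\rho_\infty=\max_t\rho(y(t),\bar y(t)),\qquad d=\rho(y(0),\bar y(0))+\|u-\bar u\|_1,$$
$$\gamma_\delta=\rho(y(0),\bar y(0))^2+\int_{[0,T]\setminus E_\delta}|u-\bar u|^2dt+|E_\delta|^2.$$
Thus $\gamma_\delta$ measures small deviations as convex variations and large ones as spikes. We consider three growth properties, each required for some $c,r>0$.

- **$(G_\infty)$** $V\ge c\rho_\infty^2$ for all pairs with $\rho_\infty\le r$.
- **$(G_1)$** $V\ge cd^2$ for all pairs with $d\le r$.
- **$(G_\delta)$** $V\ge c\gamma_\delta$ for all pairs with $d\le r$.

We call $(\bar u,\bar y)$ a *local minimizer* if it minimizes the cost among the admissible pairs with $d$ small.

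Let $H(t,y,p,u)=p(f(t,y,u))$. For $\ell=(\ell_0,\dots,\ell_j,\ell_\psi)\in\mathbb R^N$, let $p^\ell$ solve
$$\nabla_{\dot{\bar y}}p^\ell=-p^\ell\circ\nabla_xf[t],\qquad p^\ell(T)=\ell\cdot\nabla_2\Phi,$$
and put
$$g_\ell(t,u)=p^\ell(t)\big(f[t]-f(t,\bar y(t),u)\big).$$
The vector $\ell$ is a *multiplier* if $\ell_0,\dots,\ell_j\le0$, $p^\ell(0)=-\ell\cdot\nabla_1\Phi$, and $g_\ell(t,\cdot)\ge0$ on $U$ for a.e. $t$. The multipliers form a closed convex cone $\Lambda$, and $\Lambda_1$ is the set of its unit vectors. Derivatives of $H$ are evaluated at $(t,\bar y(t),p^\ell(t),\bar u(t))$.

Let $T_U(w)$ be the contingent cone to $U$ at $w$ (see [3]). Put
$$T_U^{\flat(2)}(w,v)=\{\sigma:\operatorname{dist}_U(w+\epsilon v+\epsilon^2\sigma)=o(\epsilon^2)\text{ as }\epsilon\to0^+\},$$
$$\chi_U(w,v;\zeta)=\sup\{\zeta\cdot\sigma:\sigma\in T_U^{\flat(2)}(w,v)\},\qquad\sup\emptyset=-\infty.$$

The first of the following conditions is always in force. The others are used only where stated.

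**(C1)** $U$ is compact, and $f$ and $\Phi$ are of class $C^2$.

**(C2)** There is $c_0>0$ such that $|f(t,\bar y(t),u)-f[t]|\ge c_0|u-\bar u(t)|$ for a.e. $t$ and all $u\in U$.

**(C3)** Let $w\in U$ and $v\in T_U(w)$. Let $\zeta$ satisfy $\zeta\cdot v=0$ and $\zeta\cdot(u-w)\le C|u-w|^2$ on $U$ for some $C$. Then
$$\chi_U(w,v;\zeta)=\limsup_{\epsilon\to0^+,\ v'\to v,\ w+\epsilon v'\in U}\frac{\zeta\cdot v'}{\epsilon}.$$

**(L)** There are $\ell^\sharp\in\Lambda$ and $\delta>0$ such that, for a.e. $t$, we have $g_{\ell^\sharp}(t,u)\ge|u-\bar u(t)|^2$ whenever $u\in U$ and $|u-\bar u(t)|\le\delta$.

Condition (C3) is parabolic regularity [20, Chapter 13], written with adjacent sets. It follows from second order regularity in the sense of [6, Sections 3.3–3.4]. It therefore holds for polytopes, balls, and sets given by finitely many $C^2$ equalities and inequalities satisfying the Mangasarian–Fromovitz condition. It passes to finite unions of closed sets, because a sequence realizing the upper limit has a subsequence in one of them.

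Condition (L) is a strengthened Legendre condition. It requires no strictness away from $\bar u(t)$, and it is void when $U$ is finite.

### 2.2 Main results

**Theorem 2.1.**

(i) *If (C2) holds, then $(G_\infty)$ implies $(G_1)$.*

(ii) *If $(G_1)$ holds, then $d\to0$ along every sequence of pairs with $\rho_\infty\to0$. In particular $(G_\infty)$ holds.*

(iii) *If $(G_1)$ holds, then $\bar u$ coincides a.e. with a function of bounded variation. If (L) holds too, then $\bar u$ is piecewise Lipschitz: this function has finitely many jumps and is Lipschitz between them.*

To state the second order conditions, call the side $t^+$ (with $t<T$) *regular* if there is $\bar u(t^+)\in U$ such that $|\bar u(s)-\bar u(t^+)|\le C|s-t|$ for a.e. $s>t$ near $t$. Regular sides $t^-$ are defined likewise. If $\bar u$ is piecewise Lipschitz, every side is regular.

**Definition 2.1.** A *mixed direction* $\omega$ consists of $X_0\in T_{\bar y(0)}M$, a function $v\in L^2(0,T;\mathbb R^m)$ with $v(t)\in T_U(\bar u(t))$ a.e., and a finite, possibly empty, list of *spikes* $(t_i,u_i,J_i)$ with the following properties.

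- $J_i$ is a bounded open interval in $(0,\infty)$ or in $(-\infty,0)$, and the corresponding side $t_i^\pm$ is regular.
- $u_i\in U$ differs from $w_i:=\bar u(t_i^\pm)$.
- For small $\epsilon>0$, the intervals $t_i+\epsilon J_i$ are disjoint and numbered from left to right.

Let $\lambda_i$ be the length of $J_i$, $s_i$ its midpoint, and $b_i=f^{u_i}-f^{w_i}$. The field $X$ of $\omega$ starts from $X_0$, solves
$$\nabla_{\dot{\bar y}}X=\nabla_xf[t]X+\nabla_uf[t]v(t)$$
between the times $t_i$, and jumps by $\lambda_ib_i(t_i,\bar y(t_i))$ at $t_i$. Simultaneous jumps are made in the order of the list. Let $\hat X_i$ be the mean of the values before and after the $i$-th jump, and let $X_T$ be the value at $T$ after all jumps. The direction is *critical* if
$$\mathcal L(\omega):=\nabla\Phi(X_0,X_T)\in\mathcal C.$$
We put $\|\omega\|^2=|X_0|^2+\|v\|_2^2+(\sum_i\lambda_i)^2$.

For $\omega$ critical and $\ell\in\Lambda$, the second variation is
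$$\begin{aligned}\Omega_\ell(\omega)={}&\int_0^T\Big\{\chi_U(\bar u,v;\nabla_uH)+\tfrac12\nabla_u^2H(v,v)+\nabla_u\nabla_xH(X,v)\\&\qquad+\tfrac12\nabla_x^2H(X,X)+\tfrac12p^\ell\big(R(f[t],X)X\big)\Big\}dt+\tfrac12\ell\cdot\nabla^2\Phi(X_0,X_T)\\&+\sum_i\lambda_i\,p^\ell(t_i)\Big(\nabla_{\hat X_i}b_i+s_i\big(\partial_tb_i+[f^{w_i},b_i]\big)\Big).\end{aligned}\tag{2.1}$$
Section 3 shows that it is well defined in $[-\infty,\infty)$.

**Theorem 2.2.** *If $(\bar u,\bar y)$ is a local minimizer, then for every critical mixed direction $\omega$ there is $\ell\in\Lambda_1$ with $\Omega_\ell(\omega)\le0$.*

**Theorem 2.3.** *Assume (C3). The following are equivalent.*

(a) *$(G_\delta)$ holds for some $\delta>0$.*

(b) *(L) and $(G_1)$ hold.*

(c) *(L) holds, $\bar u$ is piecewise Lipschitz, and there is $c>0$ such that*
$$\text{for every critical }\omega\text{ there is }\ell\in\Lambda_1\text{ with }\Omega_\ell(\omega)\le-c\|\omega\|^2.\tag{2.2}$$

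*These properties imply $(G_\infty)$. If (C2) holds, they are also equivalent to*

(d) *(L) and $(G_\infty)$ hold.*

**Remark 2.1.** Without spikes, Theorem 2.2 gives the inequality of [9, Theorem 2.2], with a multiplier that satisfies the maximum principle. Convexity of $U$ is not needed. Neither are the two further hypotheses of [9], namely an $L^2$ bound on $\epsilon^{-2}\operatorname{dist}_U(\bar u+\epsilon v)$ and an $L^2$ selection of $T_U^{\flat(2)}(\bar u,v)$. On the other hand, [9] allows unbounded $U$ and data measurable in $t$.

**Corollary 2.1.** *Let $f=f_0+\sum_{i=1}^mu_if_i$, with $f_1,\dots,f_m$ linearly independent at every $(t,\bar y(t))$. Let $U$ be a product of a convex polytope and finitely many Euclidean unit balls of dimension at least two; either kind of factor may be absent. Let $U_e$ be the set of extreme points of $U$. Then $(G_\infty)$ holds if and only if*

1. *$\bar u$ is piecewise Lipschitz with values in $U_e$;*
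2. *for some multiplier, the component of $\nabla_uH$ in each ball factor vanishes nowhere on $[0,T]$;*
3. *(2.2) holds for the problem with control set $U_e$.*

For a polytope, $(G_\infty)$ thus forces a bang-bang control with finitely many switches. Chattering controls, and arcs on which $\bar u$ is not a vertex, may be optimal, but they never have this growth.

The first example shows that the two kinds of variation must be superposed.

**Example 2.1.** Let $U=[-1,1]$, $T=1$, $\theta>0$, $y(0)=0$ and
$$\dot y=\big(u-u^2,\ u^2,\ u^2(1-u)^2\big).$$
Minimize $y_3(1)+y_2(1)^2-\theta y_1(1)y_2(1)$, and take $\bar u=0$.

*Solution.* The multiplier is unique up to a positive factor, $\ell_0<0$, and $H=\ell_0u^2(1-u)^2$. Conditions (C2), (C3) and (L) hold, and $u=1$ is a second maximizer at every time. Critical directions have $X_0=0$ and $u_i=1$. With $\lambda=\sum\lambda_i$,
$$\Omega_\ell(\omega)=\ell_0\Big(\int_0^1v^2dt+\lambda^2-\theta\lambda\int_0^1v\,dt\Big).$$
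For every $\theta$, the inequality in (2.2) holds on pure convex directions and on pure spike directions. Yet $\bar u$ is not a local minimizer if $\theta>2$, by Theorem 2.2 with $v\equiv\lambda=1$. If $\theta<2$, Theorem 2.3 gives $(G_\infty)$. $\square$

Without (L), second order data do not decide growth.

**Example 2.2.** Let $U=[0,1]$, $T=2$, $\beta>0$, $y(0)=0$ and $\dot y=(u,\ (t-1)^2u+\beta u^3)$. Minimize $y_2(2)-y_1(2)^2$, and take $\bar u=0$.

*Solution.* The Hamiltonian has a unique maximizer, and the derivatives of the data up to order two along $(\bar u,\bar y)$ do not depend on $\beta$. Pointwise maximization over $u\ge0$ gives
$$\eta y_1(2)-y_2(2)\le\frac{\pi\eta^2}{4\sqrt{3\beta}}\qquad(\eta>0).$$
Hence $y_2(2)\ge\pi^{-1}\sqrt{3\beta}\,y_1(2)^2$. Equality holds for $u=\big((\eta-(t-1)^2)_+/(3\beta)\big)^{1/2}$ with $\eta$ small. So $(G_\infty)$ holds if $\beta>\pi^2/3$, while $\bar u$ is not a local minimizer if $\beta<\pi^2/3$. $\square$

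Without (L), bounded variation cannot be improved either, even for convex $U$.

**Example 2.3.** Let $w$ be any nonconstant nondecreasing function on $[0,1]$, extended by its end values. Let $h$ be a primitive of $w$, $h^*$ its convex conjugate, and $I=[w(0),w(1)]$. Take
$$U=\{u\in I\times\mathbb R:\ h^*(u_1)\le u_2\le\max_Ih^*\},\qquad\dot y=(u_1,\ u_2-tu_1),\qquad y(0)=0,$$
and minimize $y_2(1)$. Then $\bar u=(w,h^*(w))$ satisfies $(G_1)$.

*Solution.* The cost increment is $\int_0^1g\,dt$, where $g=u_2-tu_1+h(t)$. Fenchel's inequality at $t\pm\epsilon$ gives
$$g\ge\epsilon|u_1-w(t)|-\epsilon\big(w(t+\epsilon)-w(t-\epsilon)\big).$$
Integrating and optimizing in $\epsilon$, we get $\int g\ge\|u_1-w\|_1^2/(8|I|)$. Moreover $u_2-\bar u_2=g+t(u_1-w)$, and a nonzero $y(0)$ changes the cost by at most $|y(0)|\le V$. This gives $(G_1)$. $\square$

## 3 Variations of trajectories

We identify each $T_{\bar y(t)}M$ with $\mathbb R^n$ by a parallel orthonormal frame. Put $A(t)=\nabla_xf[t]$ and
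$$a(t,u)=f(t,\bar y(t),u)-f[t],\qquad B(t,u)=\nabla_xf(t,\bar y(t),u)-A(t),$$
$$S(t,X)=\nabla_x^2f[t](X,X)+R(f[t],X)X.$$
Then $|a|+|B|\le C|u-\bar u(t)|$. Let $\dot\Psi=A\Psi$, $\Psi(0)=I$, and set
$$P(t)=\nabla_2\Phi\,\Psi(T)\Psi(t)^{-1},\qquad P_0=\nabla_1\Phi+P(0).$$
Thus $p^\ell=\ell^\top P$, and $\ell^\top P_0=0$ for $\ell\in\Lambda$.

For a pair near $(\bar u,\bar y)$, write $y(t)=\exp_{\bar y(t)}\xi(t)$. Its *linearized state* is the solution of
$$\dot X=AX+a(t,u(t)),\qquad X(0)=\xi(0).$$
Define
$$L=\nabla\Phi(X(0),X(T))=P_0\xi(0)+\int_0^TPa(t,u)\,dt,$$
$$Q=\int_0^TP\big(B(t,u)X+\tfrac12S(t,X)\big)dt+\tfrac12\nabla^2\Phi(X(0),X(T)).$$

**Proposition 3.1.** *If $d$ is small, the trajectory exists on $[0,T]$ and $\frac12\|X\|_\infty\le\rho_\infty\le2\|X\|_\infty\le Cd$. Moreover, uniformly over such pairs,*
$$|\Phi(y(0),y(T))-L|\le Cd\|X\|_\infty,\qquad\Phi(y(0),y(T))=L+Q+o(d^2).\tag{3.1}$$

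*Proof.* For a.e. $t$, the vector $\dot y(t)$ is the value at $s=1$ of the Jacobi field along $s\mapsto\exp_{\bar y(t)}(s\xi(t))$ with initial value $f[t]$ and initial derivative $\dot\xi(t)$. By the Jacobi equation, its parallel translate to $\bar y(t)$ is
$$f[t]-\tfrac12R(f[t],\xi)\xi+O(|\xi|^3)+\big(I+O(|\xi|^2)\big)\dot\xi.$$
Comparing this with the covariant Taylor expansion of $f(t,y,u)$, we obtain, as long as $\xi$ is small,
$$\dot\xi=A\xi+a(t,u)+B(t,u)\xi+\tfrac12S(t,\xi)+r,\qquad|r|\le\varpi(|\xi|+|u-\bar u|)\,|\xi|^2,\tag{3.2}$$
where $\varpi$ is a bounded modulus of continuity.

Gronwall's inequality gives $\|\xi\|_\infty\le Cd$, hence existence on $[0,T]$, and then $\|\xi-X\|_\infty\le Cd\|\xi\|_\infty$. This proves the first assertion. Also $\int|r|=o(\|\xi\|_\infty^2)$ as $d\to0$. Finally,
$$\nabla\Phi(\xi(0),\xi(T))=P_0\xi(0)+\int_0^TP(\dot\xi-A\xi)\,dt.$$
Insert this and (3.2) in the Taylor expansion of $\Phi$, and replace $\xi$ by $X$ in the quadratic terms. This gives (3.1). $\square$

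We shall use repeatedly that, for $\ell\in\Lambda$,
$$-\ell\cdot L=\int_0^Tg_\ell(t,u(t))\,dt,\qquad-\ell\cdot\Phi(y(0),y(T))\le|\ell|V.\tag{3.3}$$

At a regular side $t^\pm$, define $a$, $B$ and $g_\ell$ with $w=\bar u(t^\pm)$ in place of $\bar u(t)$. Put
$$D(t^\pm,u)=P(t)\big(\partial_tf^u-\partial_tf^w+[f^w,f^u]\big)(t,\bar y(t))\in\mathbb R^N.$$

**Lemma 3.1.** *Let $\ell\in\Lambda$ and let $t^\pm$ be regular. Then $g_\ell(t^\pm,\cdot)\ge0$ on $U$. For a.e. $s$ on that side, uniformly in $u\in U$,*
$$g_\ell(s,u)=g_\ell(t^\pm,u)-(s-t)\,\ell\cdot D(t^\pm,u)+o(|s-t|).$$

*Proof.* The first assertion follows by continuity. The function $h(s,u)=p^\ell(s)(f(s,\bar y(s),u))$ satisfies $\partial_sh=p^\ell(\partial_tf^u+[f^{\bar u(s)},f^u])$ a.e. Therefore
$$h(s,u)-h(s,w)=-g_\ell(t^\pm,u)+(s-t)\,\ell\cdot D(t^\pm,u)+o(|s-t|).$$
For $u=\bar u(s)$ the left side is nonnegative. The right side is at most $o(|s-t|)$, because $D(t^\pm,w)=0$. Hence $h(s,\bar u(s))-h(s,w)=o(|s-t|)$, and the formula follows. $\square$

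Let $\omega$ be critical and $\ell\in\Lambda$. Then
$$0\le\ell\cdot\mathcal L(\omega)=\int_0^T\nabla_uH\,v\,dt-\sum_i\lambda_ig_\ell(t_i^\pm,u_i).$$
Every term on the right is nonpositive, so
$$\nabla_uH\,v=0\ \text{a.e.},\qquad g_\ell(t_i^\pm,u_i)=0.\tag{3.4}$$
Expanding $g_\ell\ge0$ along a parabola now gives, for a.e. $t$,
$$\nabla_uH\,\sigma+\tfrac12\nabla_u^2H(v,v)\le0\qquad\text{for all }\sigma\in T_U^{\flat(2)}(\bar u(t),v(t)).\tag{3.5}$$
Thus
$$q_\ell(t,v(t)):=-\chi_U(\bar u,v;\nabla_uH)-\tfrac12\nabla_u^2H(v,v)\in[0,\infty].$$
The map $t\mapsto T_U^{\flat(2)}(\bar u(t),v(t))$ has closed values and a measurable graph. Where its values are nonempty, it has a pointwise dense sequence of measurable selections [3, Theorem 8.1.4]. So $q_\ell$ is measurable. As an infimum of linear functions of $\ell$, it is superadditive in $\ell$. Hence
$$q_\ell\le q_{\ell'}\ \text{a.e.}\qquad\text{if }\ell\in\Lambda\text{ and }\ell'-\ell\in\Lambda.\tag{3.6}$$

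Formula (2.1) can now be written as
$$\Omega_\ell(\omega)=\ell\cdot\mathcal Q(\omega)+\ell\cdot\mathcal D(\omega)-\int_0^Tq_\ell(t,v(t))\,dt,\tag{3.7}$$
where $\mathcal D(\omega)=\sum_i\lambda_is_iD(t_i^\pm,u_i)$ and
$$\mathcal Q(\omega)=\int_0^TP\big(\nabla_u\nabla_xf[t](X,v)+\tfrac12S(t,X)\big)dt+\tfrac12\nabla^2\Phi(X_0,X_T)+\sum_i\lambda_iP(t_i)B(t_i^\pm,u_i)\hat X_i.$$

We next realize a critical direction $\omega$ with bounded $v$ by actual pairs. Let $\mathcal B(v)$ be the set of bounded measurable $\sigma$ with
$$\|\operatorname{dist}_U(\bar u+\epsilon v+\epsilon^2\sigma)\|_\infty=o(\epsilon^2).$$
A *correction* $\Xi$ consists of $W\in\mathbb R^n$ and finitely many triples $(t'_b,u'_b,\mu_b)$. Here $u'_b\in U$, $\mu_b\ge0$, and $t'_b\in(0,T)$ is a Lebesgue point of $\bar u$ different from all $t_i$. Put
$$e(\Xi)=P_0W+\sum_b\mu_bP(t'_b)a(t'_b,u'_b).$$
For $\sigma\in\mathcal B(v)$ and small $\epsilon$, define a pair by $\xi(0)=\epsilon X_0+\epsilon^2W$ and the following control:

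- $u_\epsilon=u_i$ on $t_i+\epsilon J_i$;
- $u_\epsilon=u'_b$ on $t'_b+\epsilon^2\big(\sum_{b'<b}\mu_{b'},\ \sum_{b'\le b}\mu_{b'}\big)$;
- elsewhere, $u_\epsilon$ is a measurable nearest point of $U$ to $\bar u+\epsilon v+\epsilon^2\sigma$.

**Proposition 3.2.** *There are a sequence $\epsilon\to0^+$ and a vector $\Gamma$, depending only on $\omega$, such that $\ell\cdot\Gamma=\ell\cdot\mathcal D(\omega)$ for all $\ell\in\Lambda$, and along this sequence*
$$\Phi(y_\epsilon(0),y_\epsilon(T))=\epsilon\mathcal L(\omega)+\epsilon^2\big(\kappa(\sigma)+e(\Xi)\big)+o(\epsilon^2),\tag{3.8}$$
*where*
$$\kappa(\sigma)=\mathcal Q(\omega)+\Gamma+\int_0^TP\big(\nabla_uf[t]\sigma+\tfrac12\nabla_u^2f[t](v,v)\big)dt.$$
*The remainder is uniform for bounded $W$ and $\mu_b$, the other data being fixed. Moreover*
$$\liminf d/\epsilon\ge\|v\|_1,\qquad\liminf\gamma_\delta/\epsilon^2\ge\|\omega\|^2.\tag{3.9}$$

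*Proof.* We have $d=O(\epsilon)$. The linearized state divided by $\epsilon$ converges boundedly a.e. to the field $X$ of $\omega$, and its end values tend to $X_0$ and $X_T$. At $t_i+\epsilon s$, with $s\in J_i$, it tends to $\hat X_i+(s-s_i)b_i$. Hence $Q/\epsilon^2\to\mathcal Q(\omega)$.

Expanding $a(t,u_\epsilon)$ in $L$, we obtain (3.8) from (3.1), with $\Gamma$ replaced by
$$\Gamma_\epsilon=\epsilon^{-2}\sum_i\int_{t_i+\epsilon J_i}\big(P(t)a(t,u_i)-P(t_i)a(t_i^\pm,u_i)-\epsilon P(t)\nabla_uf[t]v(t)\big)dt.$$
Since the sides are regular, $\Gamma_\epsilon$ is bounded. Choose a sequence along which it converges, and let $\Gamma$ be the limit. By (3.4) and Lemma 3.1, $\ell\cdot\Gamma_\epsilon\to\ell\cdot\mathcal D(\omega)$.

In (3.9), only the contribution of the spikes to $\gamma_\delta$ needs comment. They occupy a set of measure $\epsilon\lambda$, where $\lambda=\sum\lambda_i$, on which $|u_\epsilon-\bar u|\ge r_0>0$. Let $x$ be the measure of the part of this set outside $E_\delta$. The contribution is at least $r_0^2x+(\epsilon\lambda-x)^2$, which is at least $\epsilon^2\lambda^2$ for small $\epsilon$. $\square$

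## 4 Proofs of the main results

### 4.1 Proof of Theorem 2.1

**(i)** The idea is that a cheap variation which is large in $L^1$, but hardly moves the state, can be thinned into a cheap excursion along a line segment.

Suppose that $(G_\infty)$ holds and $(G_1)$ fails. There are pairs $(u_k,y_k)$ with $0<d_k\to0$ and $V_k=o(d_k^2)$. Put $w_k=|u_k-\bar u|$. By $(G_\infty)$ and Proposition 3.1,
$$\|X_k\|_\infty=o(d_k),\qquad\operatorname{dist}(L_k,\mathcal C)=o(d_k^2),\qquad\int_0^Tw_k\,dt=(1+o(1))d_k.\tag{4.1}$$

*Step 1.* Fix $\eta\in(0,1)$. Below, the constants in $O(\cdot)$ are independent of $\eta$ and $k$, while $o(\cdot)$ refers to $k\to\infty$ with $\eta$ fixed.

On $\{w_k>0\}$, the triple
$$\big(t,\ a(t,u_k)/w_k,\ P(t)B(t,u_k)/w_k\big)$$
stays in a fixed bounded set. By (C2), its second entry has norm at least $c_0$. Partition that set into finitely many Borel cells of diameter at most $\eta$. Along a subsequence, the preimages $F_k$ of one cell satisfy $\int_{F_k}w_k\ge c_\eta d_k$ with $c_\eta>0$. Fix a point $(t_0,b,\beta)$ of this cell with $|b|\ge c_0$.

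Cut $F_k$ into $n+N+1$ consecutive parts, on each of which $w_k$ has the same integral $m_k$. For fixed $\eta$, the numbers $m_k$ and $d_k$ are comparable. Let $\zeta_k$ be constant on each part and zero off $F_k$, and let
$$\dot Z_k=AZ_k+\zeta_ka(t,u_k),\qquad Z_k(0)=0.$$
The requirements
$$Z_k(T)=0,\qquad\int_0^TPB(t,u_k)Z_k\,dt=0\tag{4.2}$$
are $n+N$ homogeneous linear equations for the values of $\zeta_k$. Choose a solution with $\max|\zeta_k|=\frac12$.

Put $x_k(t)=\int_0^t\zeta_kw_k$. Then $\max|x_k|\ge m_k/4$ and $\int|\dot x_k|=O(m_k)$. The function $Z_k$ vanishes outside the convex hull of $F_k$, an interval of length at most $\eta$. On that interval, $Z_k=x_kb+O(\eta m_k)$. In particular $x_k(T)=O(\eta m_k)$, and therefore
$$\int_0^T\zeta_kPB(t,u_k)Z_k\,dt=\beta b\int_0^Tx_k\dot x_k\,dt+O(\eta m_k^2)=O(\eta m_k^2).\tag{4.3}$$
We also have
$$\int_0^T|Z_k|^2dt=O(\eta m_k^2),\qquad\|Z_k\|_\infty\ge\big(c_0/4-O(\eta)\big)m_k.\tag{4.4}$$

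*Step 2.* The function $\frac12+\zeta_k$ takes values in $[0,1]$, so it is a weak$^*$ limit of indicator functions $1_G$. Consider the pair with initial value $\xi_k(0)/2$ whose control is $u_k$ on $G$ and $\bar u$ off $G$. We mark its data with primes; clearly $d'_k\le d_k$. As $1_G\rightharpoonup\frac12+\zeta_k$, its linearized state converges uniformly to $\frac12X_k+Z_k$. By (4.1) and (4.2), we can choose $G=G_k$ so that
$$\|X'_k-Z_k\|_\infty=o(d_k),\qquad L'_k=\tfrac12L_k+o(d_k^2),$$
$$Q'_k=\int_0^TP\Big(\big(\tfrac12+\zeta_k\big)B(t,u_k)Z_k+\tfrac12S(t,Z_k)\Big)dt+o(d_k^2).$$
By (4.2)–(4.4), $Q'_k=O(\eta m_k^2)+o(d_k^2)$. Since $\mathcal C$ is a cone, (3.1) and (4.1) give $V'_k\le O(\eta m_k^2)+o(d_k^2)$.

On the other hand, $(G_\infty)$ gives $V'_k\ge\frac c4\|X'_k\|_\infty^2$. Divide by $m_k^2$ and let $k\to\infty$. For small $\eta$ we obtain $\frac c4(c_0/4-O(\eta))^2\le O(\eta)$, a contradiction.

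**(ii)** Let $\rho_\infty\to0$ along pairs $(u_k,y_k)$. By (3.2), $\int_0^ta(s,u_k)\,ds\to0$ for each $t$, so $a(\cdot,u_k)\to0$ weakly$^*$.

Suppose that $\|u_k-\bar u\|_1\not\to0$. Divide $[0,T]$ into intervals so short that Proposition 3.1 and $(G_1)$ apply to every change of control on one of them. On one such interval $I$, the numbers $\int_I|u_k-\bar u|$ are bounded away from zero along a subsequence. Start at $\bar y(0)$, and use $u_k$ on $I$ and $\bar u$ elsewhere. The linearized states tend to zero uniformly, so $V\to0$, whereas $d\not\to0$. This contradicts $(G_1)$. Since $\rho_\infty\le Cd$, property $(G_\infty)$ follows.

**(iii)** The function $K(t,u)=\Psi(t)^{-1}f(t,\bar y(t),u)$ satisfies
$$|K(t,u)-K(t,w)-K(s,u)+K(s,w)|\le C|t-s|\,|u-w|.\tag{4.5}$$
Let $h>0$, and let $F\subset[0,T-h]$ be measurable and disjoint from $F+h$. Keep the initial point, and exchange the values of $\bar u$ at $t$ and $t+h$ for all $t\in F$. The resulting pair has
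$$d=2\int_F|\bar u(t+h)-\bar u(t)|\,dt,$$
which is small for small $h$, uniformly in $F$.

In $X(t)=\Psi(t)\int_0^t\Psi^{-1}a$, group each time $s\in F$ with $s+h$. By (4.5), the grouped times contribute $O(hd)$. The remaining times lie in $(t-h,t]$ and contribute $O(h)$, and there are none when $t=T$. Thus $\|X\|_\infty=O(h)$ and $L=O(hd)$. By (3.1) and $(G_1)$,
$$cd^2\le V\le Chd.$$
Two sets $F$, made of alternate intervals of length $h$, cover $[0,T-h]$. Hence
$$\int_0^{T-h}|\bar u(t+h)-\bar u(t)|\,dt\le Ch,$$
so $\bar u$ has bounded variation. We take its right-continuous representative, left-continuous at $T$.

Now assume (L). Let $s$ and $t$ lie outside a suitable null set and satisfy $|\bar u(t)-\bar u(s)|\le\delta$. By (4.5),
$$|\bar u(t)-\bar u(s)|^2\le g_{\ell^\sharp}(t,\bar u(s))+g_{\ell^\sharp}(s,\bar u(t))\le C|t-s|\,|\bar u(t)-\bar u(s)|.$$
So every jump has size at least $\delta$, and there are finitely many jumps. Between them $\bar u$ is continuous, and the same inequality shows that it is Lipschitz. $\square$

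### 4.2 Necessary conditions

The following proposition contains Theorem 2.2.

**Proposition 4.1.** *Let $\omega$ be critical. There is $\ell\in\Lambda_1$ with $\Omega_\ell(\omega)\le-\vartheta(\omega)$ in each of the following cases, where $c$ is the growth constant:*

- *$(\bar u,\bar y)$ is a local minimizer and $\vartheta=0$;*
- *$(G_1)$ holds and $\vartheta(\omega)=c\|v\|_1^2$;*
- *$(G_\delta)$ holds and $\vartheta(\omega)=c\|\omega\|^2$.*

*Proof.* In all three cases $(\bar u,\bar y)$ is a local minimizer.

*Step 1.* Suppose that $v$ is bounded and $\mathcal B(v)\ne\emptyset$. We find $\ell\in\Lambda_1$ such that
$$\ell\cdot\kappa(\sigma)\le-\vartheta(\omega)\qquad\text{for all }\sigma\in\mathcal B(v).\tag{4.6}$$
The set $\mathcal B(v)$ is stable under gluing on measurable sets, so $\mathcal K=\kappa(\mathcal B(v))$ is convex by Lyapunov's theorem. The set
$$\mathcal N=\{e(\Xi)-z:\ \Xi\text{ a correction},\ z\in\mathcal C\}$$
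is a convex cone. Any $\ell$ that is nonpositive on $\mathcal N$ belongs to $\Lambda$.

Let $\vartheta(\omega)>0$. Since $\mathcal L(\omega)\in\mathcal C$, formula (3.8) gives
$$V\le\epsilon^2\operatorname{dist}\big(\kappa(\sigma)+e(\Xi),\mathcal C\big)+o(\epsilon^2).$$
By (3.9) and the growth property, $\mathcal K+\mathcal N$ has distance at least $\vartheta(\omega)$ from the origin. Separating it from the open ball of that radius gives (4.6).

Let $\vartheta(\omega)=0$. If $\mathcal N$ has empty interior, it is orthogonal to a unit vector $\ell$, and $\pm\ell\in\Lambda$. By (3.5) for both signs, $\ell\cdot\kappa(\sigma)$ does not depend on $\sigma$. So one of $\pm\ell$ satisfies (4.6). If $\mathcal N$ has interior points, (4.6) follows by separation once we know that $-\mathcal K$ misses $\operatorname{int}\mathcal N$.

Suppose that $-\kappa(\sigma)\in\operatorname{int}\mathcal N$. Then $\kappa(\sigma)+\mathcal N$ contains a simplex that contains a ball $\{|x|\le2r\}$. Interpolating between its vertices, write
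$$x=\kappa(\sigma)+e(\Xi(x))-z(x),\qquad z(x)\in\mathcal C,$$
where $z$, $W$ and $\mu_b$ are affine in $x$, and $t'_b$, $u'_b$ are fixed. For the pairs of Proposition 3.2 with correction $\Xi(x)$, the maps
$$x\mapsto\epsilon^{-2}\big(\Phi(y_\epsilon(0),y_\epsilon(T))-\epsilon\mathcal L(\omega)\big)-z(x)$$
are continuous and converge uniformly to the identity. By Brouwer's theorem, they take the value $(-r,0,\dots,0)$ for small $\epsilon$. The corresponding pairs are admissible, have negative cost and satisfy $d=O(\epsilon)$. This contradicts minimality.

*Step 2.* Let $v$ be arbitrary. Step 1 with $\omega=0$ shows that $\Lambda_1\ne\emptyset$. If $\int q_\ell=\infty$ for some $\ell\in\Lambda_1$, we are done. Otherwise all $q_\ell$ are integrable. Then $T_U^{\flat(2)}(\bar u,v)\ne\emptyset$ a.e., and we choose pointwise dense measurable selections $\sigma_1,\sigma_2,\dots$.

By Egorov's theorem, there are increasing sets $F_\nu$ with $|F_\nu|\to T$ and the following property. On each $F_\nu$, the function $v$ is bounded, and for each $i$ the function $\sigma_i$ is bounded and $\epsilon^{-2}\operatorname{dist}_U(\bar u+\epsilon v+\epsilon^2\sigma_i)\to0$ uniformly.

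The increasing subspaces
$$\Big\{\int_{F_\nu}\theta\,P\nabla_uf[t]v\,dt:\ \theta\in L^\infty\Big\}\subset\mathbb R^N$$
are constant from some index $\nu_0$ on. This final subspace is closed, so it contains the integrals of $P\nabla_uf[t]v$ over $[0,T]\setminus F_\nu$. These integrals tend to zero. Hence there are $\eta_\nu$ supported in $F_{\nu_0}$, with $\|\eta_\nu\|_\infty\to0$, such that $\theta_\nu=1_{F_\nu}+\eta_\nu$ satisfies
$$\int_0^T\theta_\nu P\nabla_uf[t]v\,dt=\int_0^TP\nabla_uf[t]v\,dt.$$
For large $\nu$ we have $\theta_\nu\ge0$, and replacing $v$ by $\theta_\nu v$ gives a critical direction $\omega_\nu$. The set $\mathcal B(\theta_\nu v)$ contains $\theta_\nu^2\sigma$ for every $\sigma$ glued from finitely many $\sigma_i$. By (4.6) and monotone convergence, there is $\ell^\nu\in\Lambda_1$ with
$$\ell^\nu\cdot\big(\mathcal Q(\omega_\nu)+\mathcal D(\omega)\big)-\int_0^T\theta_\nu^2\,q_{\ell^\nu}(t,v)\,dt\le-\vartheta(\omega_\nu).\tag{4.7}$$

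We may assume that $\ell^\nu\to\ell$. A large multiple $\ell^*$ of a relative interior point of $\Lambda$ satisfies $\ell^*-\Lambda_1\subset\Lambda$. By (3.6), the integrable function $q_{\ell^*}$ dominates all $q_{\ell^\nu}$. Also $\limsup q_{\ell^\nu}\le q_\ell$, since $q$ is an infimum of linear functions of the multiplier. Finally, $\mathcal Q(\omega_\nu)\to\mathcal Q(\omega)$ and $\vartheta(\omega_\nu)\to\vartheta(\omega)$. The reverse Fatou lemma in (4.7) gives $\Omega_\ell(\omega)\le-\vartheta(\omega)$. $\square$

**Lemma 4.1.** *$(G_\delta)$ holds for some $\delta$ if and only if (L) and $(G_1)$ hold.*

*Proof.* Assume (L) and $(G_1)$. By (3.1) and (3.3),
$$\int_{[0,T]\setminus E_\delta}|u-\bar u|^2dt\le\int_0^Tg_{\ell^\sharp}(t,u)\,dt\le C(V+d^2).$$
Since $|E_\delta|\le d/\delta$, we get $\gamma_\delta\le CV$.

Conversely, $(G_\delta)$ implies $(G_1)$, because $d^2\le C\gamma_\delta$. For a correction $\Xi$, let $\alpha(\Xi)$ be the sum of $\mu_b|u'_b-\bar u(t'_b)|^2$ over those $b$ with $|u'_b-\bar u(t'_b)|<\delta$. The pairs of Proposition 3.2 with $\omega=0$ and $\sigma=0$ satisfy $\liminf\gamma_\delta/\epsilon^2\ge\alpha(\Xi)$. Hence $\operatorname{dist}(e(\Xi),\mathcal C)\ge c\alpha(\Xi)$.

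So the convex cone of all $(e(\Xi)-z,\alpha(\Xi))$, $z\in\mathcal C$, misses the open convex cone $\{(x,r):|x|<cr\}$. A separating functional is positive at $(0,1)$. After normalization, it gives a vector $\ell$ with
$$\ell\cdot(e(\Xi)-z)+\alpha(\Xi)\le0\qquad\text{for all }\Xi\text{ and all }z\in\mathcal C.$$
Thus $\ell\in\Lambda$, and (L) holds with $\delta/2$. $\square$

### 4.3 Proof of Theorem 2.3

Lemma 4.1 gives (a)$\Leftrightarrow$(b). Theorem 2.1(iii) and Proposition 4.1 show that these imply (c). The assertions about $(G_\infty)$ follow from Theorem 2.1(i) and (ii). It remains to prove (c)$\Rightarrow$(a). We use Fatou's lemma in several dimensions.

**Lemma 4.2** (Balder [4]). *Let $F_k:[0,T]\to\mathbb R^l$ be integrable. Suppose that the negative parts of their components are uniformly integrable and that $\int F_k$ converges. Then there is an integrable $F$ such that $F(t)$ is a cluster point of $(F_k(t))_k$ for a.e. $t$, and $\int F\le\lim\int F_k$ componentwise.*

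Assume (c), and suppose that $(G_\delta)$ fails for the number $\delta$ in (L). From a violating sequence we shall construct mixed directions that are exactly critical.

*Step 1: normalization.* There are pairs $(u_k,y_k)$ with $d_k\to0$ and $V_k=o(\epsilon_k^2)$, where $\epsilon_k^2>0$ is the value of $\gamma_\delta$. We have $\epsilon_k\to0$ and $d_k=O(\epsilon_k)$. Let $E_k$ be the corresponding set $E_\delta$, and put
$$\mu_k=|E_k|/\epsilon_k,\qquad v_k=1_{[0,T]\setminus E_k}(u_k-\bar u)/\epsilon_k.$$
Let $X_k$ now denote the linearized state divided by $\epsilon_k$. Then
$$|X_k(0)|^2+\|v_k\|_2^2+\mu_k^2=1.\tag{4.8}$$
Write $X_k=\Psi(Y_k+Z_k)$, where
$$Z_k(t)=\epsilon_k^{-1}\int_{E_k\cap[0,t]}\Psi^{-1}a(s,u_k)\,ds.$$
Along a subsequence, $X_k(0)\to X_0$, $\mu_k\to\mu$, and $v_k\rightharpoonup v_\infty$ in $L^2$. Consequently $Y_k$ converges uniformly to
$$Y(t)=X_0+\int_0^t\Psi^{-1}\nabla_uf[s]v_\infty\,ds.$$
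By Helly's theorem, we may assume that $Z_k\to Z$ pointwise and boundedly. Put $X_\infty=\Psi(Y+Z)$. By (3.1),
$$\nabla\Phi(X_0,X_\infty(T))=\lim L_k/\epsilon_k\in\mathcal C.\tag{4.9}$$
Off $E_k$, the function $\epsilon_k^{-1}B(t,u_k)-\nabla_u\nabla_xf[t](\cdot,v_k)$ tends to zero in $L^1$. So, along a further subsequence, $Q_k/\epsilon_k^2$ tends to
$$\begin{aligned}Q_\infty={}&\int_0^TP\big(\nabla_u\nabla_xf[t](X_\infty,v_\infty)+\tfrac12S(t,X_\infty)\big)dt+\tfrac12\nabla^2\Phi(X_0,X_\infty(T))\\&+\lim_k\epsilon_k^{-1}\int_{E_k}PB(t,u_k)X_k\,dt.\end{aligned}\tag{4.10}$$

By (3.1) and (3.3), $\limsup\epsilon_k^{-2}\int g_\ell(t,u_k)\,dt\le\ell\cdot Q_\infty$ for $\ell\in\Lambda$. Since $g_\ell$ is linear in $\ell$ and nonnegative on $\Lambda$, we may assume that the limits
$$G'(\ell)=\lim\epsilon_k^{-2}\int_{[0,T]\setminus E_k}g_\ell(t,u_k)\,dt,\qquad G''(\ell)=\lim\epsilon_k^{-2}\int_{E_k}g_\ell(t,u_k)\,dt$$
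exist on the span of $\Lambda$. They are linear and nonnegative on $\Lambda$, and
$$G'(\ell)+G''(\ell)\le\ell\cdot Q_\infty\qquad(\ell\in\Lambda).\tag{4.11}$$

*Step 2: the convex part.* Let $(\ell^{(i)})$ be dense in $\Lambda$. Let $(\eta_i)$ be dense in $L^2(0,T;\mathbb R^m)$, with the rows of $\Psi^{-1}\nabla_uf[\cdot]$ as its first $n$ members. For $\nu\ge n$, apply Lemma 4.2 to the functions with components
$$\pm v_k,\qquad|v_k|^2,\qquad\pm\eta_i\cdot v_k,\qquad\epsilon_k^{-2}g_{\ell^{(i)}}(t,\bar u+\epsilon_kv_k)\qquad(i\le\nu).$$
The signed components are uniformly integrable, because $(v_k)$ is bounded in $L^2$. We obtain a function $v^\nu$ with $v^\nu(t)\in T_U(\bar u(t))$ a.e. and $\|v^\nu\|_2\le1$. For $i\le\nu$, it satisfies $\int\eta_i\cdot v^\nu=\int\eta_i\cdot v_\infty$ and
$$\int_0^T\liminf_{\epsilon\to0^+,\ v'\to v^\nu(t),\ \bar u(t)+\epsilon v'\in U}\epsilon^{-2}g_{\ell^{(i)}}(t,\bar u(t)+\epsilon v')\,dt\le G'(\ell^{(i)}).\tag{4.12}$$
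In particular $v^\nu\rightharpoonup v_\infty$. Define $Y^\nu$ like $Y$, with $v^\nu$ in place of $v_\infty$. Then $Y^\nu\to Y$ uniformly and $Y^\nu(T)=Y(T)$.

*Step 3: the spikes.* If $\mu=0$, we use no spikes, and the statements about spikes below are void. Let $\mu>0$.

Cut $[0,T]$ at the jumps of $\bar u$. Let $\mathbb T$ be the disjoint union of the resulting closed intervals, in their natural order. Then $\bar u$ is continuous on $\mathbb T$, and $a$, $B$, $D$ are continuous on the compact set
$$\mathcal Z=\{(t,u)\in\mathbb T\times U:\ |u-\bar u(t)|\ge\delta\}.$$
Cut $E_k$ into $\nu$ consecutive parts $E_{k,1},\dots,E_{k,\nu}$ of equal measure. Push the measure $\epsilon_k^{-1}dt$ on $E_{k,r}$ forward by $t\mapsto(t,u_k(t))$. Along a diagonal subsequence, for all $\nu$ and $r$ these measures converge weakly to measures $\pi_r$ on $\mathcal Z$ of mass $\mu/\nu$. Their supports are ordered: if $r<r'$, no time in $\operatorname{supp}\pi_r$ comes after a time in $\operatorname{supp}\pi_{r'}$.

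By Carathéodory's theorem, there is a finitely supported positive measure $\hat\pi_r$ on $\operatorname{supp}\pi_r$ that gives the same integrals as $\pi_r$ to
$$1,\qquad\Psi^{-1}a,\qquad PB\Psi,\qquad PB\Psi Y,\qquad D.\tag{4.13}$$
List the atoms $(t_i,u_i)$ of $\hat\pi_1$ in order of time, then those of $\hat\pi_2$, and so on. Let $\lambda_i$ be their masses. To the atoms at one point of $\mathbb T$, assign adjacent intervals $J_i$ of lengths $\lambda_i$, in the order of the list. The last interval ends at $0$ if the point is the right end of a component of $\mathbb T$. Otherwise the first interval starts at $0$.

Together with $X_0$ and $v^\nu$, these spikes form a mixed direction $\omega^\nu$. Its field is $\Psi(Y^\nu+Z^\nu)$, where $Z^\nu$ sums the vectors $\lambda_i\Psi(t_i)^{-1}a(t_i,u_i)$. By (4.13), its final value is exactly $X_\infty(T)$. So $\omega^\nu$ is critical, by (4.9).

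*Step 4: $\mathcal Q(\omega^\nu)\to Q_\infty$.* Put $\Sigma_r=\sum_{r'\le r}\int\Psi^{-1}a\,d\pi_{r'}$, and let $\theta_r$ be the last time in $\operatorname{supp}\pi_r$. Suppose that $t$ differs from all $\theta_r$ and exceeds exactly $r$ of them. By the ordering of the supports, both $Z(t)$ and $Z^\nu(t)$ equal $\Sigma_r+O(1/\nu)$. Hence the fields of $\omega^\nu$ converge to $X_\infty$ in $L^\infty$. Since $v^\nu\rightharpoonup v_\infty$, the first two terms of $\mathcal Q(\omega^\nu)$ converge to those of (4.10).

On $E_{k,r}$ we have $Z_k=\Sigma_r+O(1/\nu)+o(1)$ as $k\to\infty$. So the last term of (4.10) equals
$$\sum_r\int PB\Psi\,(Y+\Sigma_r)\,d\pi_r+O(1/\nu).$$
At an atom of $\hat\pi_r$, we have $\hat X_i=\Psi(t_i)(Y^\nu(t_i)+\Sigma_r)+O(1/\nu)$. By (4.13), the last term of $\mathcal Q(\omega^\nu)$ equals the same sum, up to an error that vanishes as $\nu\to\infty$.

*Step 5: the bracket terms.* We claim that
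$$-\ell\cdot\mathcal D(\omega^\nu)\le G''(\ell)+C/\nu\qquad(\ell\in\Lambda_1).\tag{4.14}$$
Suppose first that $t_i$ is interior to a component of $\mathbb T$. The nonnegative function $g_\ell(\cdot,u_i)$ vanishes at $t_i$, by (3.4). Lemma 3.1 on both sides of $t_i$ gives $\ell\cdot D(t_i,u_i)=0$. So only the finitely many ends of components contribute.

Let $\tau$ be a left end; right ends are symmetric. The indices $r$ for which $\operatorname{supp}\pi_r$ meets $\{\tau\}\times U$ form a range $r_1\le r\le r_2$, if there are any. The two extreme indices contribute $O(1/\nu)$ to $\mathcal D(\omega^\nu)$.

Let $r_1<r<r_2$, and put $h_r=(r-r_1-1)\mu/\nu$. The measure $\pi_r$ is concentrated on $\{\tau\}\times U$, and its spikes have midpoints $h_r+O(1/\nu)$. By (4.13), they contribute
$$-h_r\int\ell\cdot D\,d\pi_r+O(1/\nu^2)\tag{4.15}$$
to the left side of (4.14).

For large $k$, the set $E_{k,r_1}$ has points to the right of $\tau$. Hence $t-\tau\ge(r-r_1-1)|E_k|/\nu$ on $E_{k,r}$. For each $\eta>0$, Lemma 3.1 and $g_\ell\ge0$ give
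$$g_\ell(t,u)\ge(t-\tau)\big(-\ell\cdot D(\tau,u)-\eta\big)_+$$
for $t$ in a neighbourhood of $\tau$ in $\mathbb T$. The part of $E_{k,r}$ outside this neighbourhood has measure $o(\epsilon_k)$. Letting $k\to\infty$ and then $\eta\to0$, we find
$$\liminf_k\epsilon_k^{-2}\int_{E_{k,r}}g_\ell(t,u_k)\,dt\ge-h_r\int\ell\cdot D\,d\pi_r.$$
Each such index $r$ belongs to only one end. Comparing with (4.15) and summing proves (4.14).

*Step 6: conclusion.* Since $\omega^\nu$ is critical, (3.4) holds for $v^\nu$. The maximum condition gives $\nabla_uH\,(u-\bar u)\le C|u-\bar u|^2$ on $U$, so (C3) applies with $\zeta=\nabla_uH$. By Taylor's formula and (C3), the integrand in (4.12) is $q_{\ell^{(i)}}(t,v^\nu(t))$.

Let $\ell^\nu\in\Lambda_1$ be given by (2.2) for $\omega^\nu$. Along a subsequence, $\ell^\nu\to\ell$. There are points $\ell^{(i)}$ arbitrarily close to $\ell$ for which $\ell^{(i)}-\ell$ lies in the relative interior of $\Lambda$. For such a point, $\ell^{(i)}-\ell^\nu\in\Lambda$ when $\nu$ is large. By (3.6) and (4.12), $\int q_{\ell^\nu}(t,v^\nu)\,dt\le G'(\ell^{(i)})$ for large $\nu$. Therefore
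$$\limsup_\nu\int_0^Tq_{\ell^\nu}(t,v^\nu)\,dt\le G'(\ell).$$
Combining this with (3.7), Step 4, (4.14) and (4.11), we obtain
$$c\limsup_\nu\|\omega^\nu\|^2\le-\ell\cdot Q_\infty+G''(\ell)+G'(\ell)\le0.$$
Thus $X_0=0$ and $\mu=0$. Since $|\mathcal Q(\omega)|\le C\|\omega\|^2$, also $Q_\infty=0$. Now (L) and (4.11) give
$$\lim\|v_k\|_2^2\le G'(\ell^\sharp)\le0.$$
This contradicts (4.8). $\square$

### 4.4 Proof of Corollary 2.1

Condition (C2) holds. The set $U_e$ is a product of a finite set and spheres, so it is compact and satisfies (C3). Every control is a weak$^*$ limit of $U_e$-valued controls. Since the system is affine, the corresponding trajectories converge uniformly. When $\bar u$ takes values in $U_e$, the two control sets give the same multipliers.

Fix a ball factor. Let $\varphi^\ell(t)$ be the corresponding component of $\nabla_uH$; it is Lipschitz in $t$, uniformly for $\ell\in\Lambda_1$. Let $u'$ denote the corresponding component of a control. If $\bar u$ takes values in $U_e$, the maximum condition gives $\varphi^\ell=|\varphi^\ell|\bar u'$. So this factor contributes
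$$\tfrac12|\varphi^\ell|\,|u'-\bar u'|^2$$
to $g_\ell$ on $U_e$, and $|\varphi^\ell|$ is additive in $\ell\in\Lambda$. Hence condition 2 implies (L) for $U_e$, with any $\delta$ smaller than the distances between the vertices of the polytope.

If conditions 1–3 hold, Theorem 2.3 gives $(G_\infty)$ for $U_e$. By density it holds for $U$.

Conversely, assume $(G_\infty)$. By Theorem 2.1, $(G_1)$ holds and $\bar u$ has bounded variation. By Theorem 2.1(ii), the $U_e$-valued approximations of $\bar u$ converge in $L^1$, so $\bar u$ takes values in $U_e$. From now on the control set is $U_e$. It suffices to prove condition 2, since Theorem 2.3 then gives conditions 1 and 3. By additivity and compactness, it suffices to find, for each ball factor and each $t_0$, a multiplier with $\varphi^\ell(t_0)\ne0$.

Suppose that there is none. Then $|\varphi^\ell(t)|\le C|t-t_0|$ for all $\ell\in\Lambda_1$. On one side of $t_0$, choose unit vectors $e(t)$ tangent to this sphere at $\bar u'(t)$ and converging to a vector $e$ as $t\to t_0$. This is possible because $\bar u$ has one-sided limits.

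For small $\eta>0$, choose $n+1$ disjoint intervals $I_r$ on that side, within distance $\eta$ of $t_0$, such that
$$\int_{I_r}\frac{dt}{|t-t_0|}=\frac1\eta.$$
Let $x(0)=0$, with $\dot x=\zeta_r\eta/|t-t_0|$ on $I_r$ and $\dot x=0$ elsewhere. Let $\omega$ have $X_0=0$, $v=\dot x\,e(t)$ and no spikes. Choose the numbers $\zeta_r$ so that $X_T=0$ and $\max|\zeta_r|=1$. Then $\omega$ is critical, $1\le\|v\|_1\le n+1$, and
$$\int_0^Tq_\ell\,dt=\tfrac12\int_0^T|\varphi^\ell|\,|v|^2dt=O(\eta).$$
The field $X$ vanishes outside the $\eta$-neighbourhood of $t_0$. Inside it, $X=x\,b+o(1)$ as $\eta\to0$, where $b=\nabla_uf[t_0]e\ne0$. Hence $x(T)=o(1)$ and
$$\mathcal Q(\omega)=P(t_0)\nabla_u\nabla_xf[t_0](b,e)\int_0^Tx\dot x\,dt+o(1)=o(1).$$
So $\Omega_\ell(\omega)\to0$ uniformly on $\Lambda_1$. This contradicts the second case of Proposition 4.1. $\square$
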